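\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\x}{{\mathbf x}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\p}{{\mathbf p}}

\begin{document}

\title{The Generic Algebraic Degree of D-optimal Designs under Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the degree of the equation that must be solved to find a locally D-optimal allocation on finitely many design points, when the points and their weights are generic. With $d$ parameters and $n$ support points it is $\sum_j(-1)^j\binom nj\phi(d-j,n)$, where $\phi$ denotes Schubert's characteristic numbers of quadrics, and the whole allocation is a rational function of one root. For arbitrary data, the same number bounds the degree of every optimal allocation with minimal support. The quartic solution of Tong, Volkmer and Yang (2014) is the case $(n,d)=(4,3)$. A second formula gives a closed form for each fixed $n-d$, such as $2^{n-4}(n-1)(n-6)+\binom n2$ for $n=d+2$. Under logistic, probit and Poisson main-effects models with a nonzero slope, the bound is attained for almost every choice of design points.
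\end{abstract}

\section{Introduction}

In a generalized linear model (McCullagh and Nelder, 1989), the response $Y$ at a design point with predictor vector $\x\in\mathbb R^d$ satisfies
$$g(E(Y))=\eta=\x'\boldsymbol\beta .$$
One observation at $\x_i$ carries the Fisher information $w_i\x_i\x_i'$, where the weight is $w_i=\nu(\x_i'\boldsymbol\beta)$ and $\nu=((g^{-1})')^2/{\rm Var}(Y)$. Once a value of $\boldsymbol\beta$ is assumed, the weights are known. A locally D-optimal allocation then consists of proportions $p_i$ maximizing $|\sum_ip_iw_i\x_i\x_i'|$.

Tong, Volkmer and Yang (2014) gave two analytic approaches to this problem. For four design points and three parameters, they eliminated all variables but one and expressed the allocation through a root of a quartic. For $d+1$ points and $d$ parameters, they expressed it through square roots and one scalar unknown. They observed that the degree produced by elimination becomes large as factors are added, but did not determine it.

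Related degrees have been studied in algebraic statistics, because the optimality equations are also the likelihood equations of the Gaussian concentration model spanned by the matrices $\x_i\x_i'$. Sturmfels and Uhler (2010) studied the number $\phi(d,n)$ of solutions when these are replaced by $n$ generic symmetric matrices. Manivel, Micha{\l}ek, Monin, Seynnaeve and Vodi\v cka (2020) gave a formula for it. Matrices of rank one are not generic in that sense, and for them $\phi(d,n)$ is only an upper bound. For $n=d+1$ the exact count is $2^d-d-1$. It was found for star trees by Boege, Coons, Eur, Maraj and R\"ottger (2020), and for cycles by Cox, Misra and Semnani (2024). Am\'endola, Coons, Grosdos and R\"ottger (2026) treat further configurations defined by graphs. We know of no earlier formula for general $n$ and $d$.

The aim of this paper is to extend both approaches of Tong, Volkmer and Yang to all $n$ and $d$, and to find the degree of the resulting equation. The degree we obtain is exact for generic data and is an upper bound for all data.

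The rest of the paper has the following plan. Section~\ref{sec:main} contains the degree formula and the main theorem. Section~\ref{sec:few} gives a square-root form of the allocation and a second degree formula, both suited to small $n-d$. Section~\ref{sec:link} shows that the weights produced by common link functions are almost always generic. Section~\ref{sec:app} treats several responses and draws consequences for the numbers $\phi(d,n)$. The longer proofs are in the Appendix.

\section{D-optimal Allocation with Any Number of Parameters}
\label{sec:main}

Let $X$ be a real design matrix with $d$ columns, rank $d$ and rows $\x_i'$. Let $w_i>0$, $v_i=1/w_i$ and $W={\rm Diag}\{p_iw_i\}$. Put
$$q_i=d\,p_iw_i,\qquad M=\sum_iq_i\x_i\x_i',\qquad f(q)=|M|.$$
Then $|X'WX|=f(q)/d^d$ and $\partial\log f/\partial q_i=\x_i'M^{-1}\x_i$. By the equivalence theorem (Kiefer and Wolfowitz, 1960), an allocation $\p$ is D-optimal if and only if $M$ is nonsingular and $\x_i'M^{-1}\x_i\le v_i$ for all $i$, with equality whenever $p_i>0$.

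Let $K$ be the field generated over $\Q$ by the entries of $X$ and the weights. The {\it degree} of $\p$ is $[K(\p):K]$. It is the least degree of an equation over $K$ such that all $p_i$ are rational functions, over $K$, of one of its roots. We call $\p$ {\it reduced} if the matrices $\x_i\x_i'$ with $p_i>0$ are linearly independent. The following fact is standard.

\begin{lemma}\label{lem:reduced}
A D-optimal allocation with minimal support is reduced. Its number $n$ of support points satisfies $d\le n\le d(d+1)/2$.
\end{lemma}

Indeed, suppose that $\sum\kappa_i\x_i\x_i'=0$ is a nontrivial relation on the support. Multiplying by $M^{-1}$ and taking traces gives $\sum\kappa_iv_i=0$. Moving $q$ along $\kappa$ therefore preserves $M$ and $\sum p_i$, and we can move until a coordinate vanishes.

From now on $X$ and $v$ are restricted to the $n$ support points, unless we speak of the full design matrix. The optimal $q$ is one of the complex solutions of
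\begin{equation}\label{system}
\frac{\partial f}{\partial q_i}=v_if,\quad i=1,\ldots,n,\qquad f(q)\ne0 .
\end{equation}
By Euler's identity every solution satisfies $\sum v_iq_i=d$, that is, $\sum p_i=1$.

A statement holds for {\it generic} data if it holds outside a proper algebraic subset. For $c\ge1$, let $\phi(c,n)$ be the number of solutions of (\ref{system}) when $f=|\sum_{i=1}^nq_iB_i|$, with generic symmetric $c\times c$ matrices $B_i$ and generic $v$. It is zero for $n>c(c+1)/2$. Otherwise it is Schubert's number of smooth quadrics in $c$ variables through $c(c+1)/2-n$ general points and tangent to $n-1$ general hyperplanes. Manivel et al.\ (2020, Corollary~3.6 and Theorem~3.7, the latter due to Graf von Bothmer and Ranestad) show that
$$\phi(c,n)=\frac1c\sum_I|I|\,\lambda_I\,\lambda_{\{0,\ldots,c-1\}\setminus I},$$
where $I$ runs over the subsets of $\{0,\ldots,c-1\}$ with $\sum_{i\in I}(i+1)=n$. Here $\lambda_\emptyset=1$, $\lambda_{\{i\}}=2^i$ and $\lambda_{\{i,j\}}=\sum_{l=i+1}^j\binom{i+j}l$ for $i<j$. For larger $I$, $\lambda_I$ is the Pfaffian of $(\lambda_{\{i,j\}})_{i<j\in I}$, bordered by a first row $(\lambda_{\{i\}})_{i\in I}$ if $|I|$ is odd. Define
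\begin{equation}\label{delta}
\delta(n,d)=\sum_{j=0}^{d-1}(-1)^j\binom nj\phi(d-j,n).
\end{equation}

\begin{lemma}\label{lem:count}
Let $n,d\ge1$. For a generic $n\times d$ matrix $X$ and generic $v$, system~(\ref{system}) has exactly $\delta(n,d)$ complex solutions.
\end{lemma}

This count is the central step of the paper. It is the rank-one case of Theorem~\ref{thm:ranks} in Section~\ref{sec:app}, and it leads to our main result.

\begin{theorem}\label{thm:main}
Let $\p$ be a reduced D-optimal allocation with $n$ support points, for any design matrix with $d$ columns and rank $d$ and any positive weights.
\begin{itemize}
\item[(i)] The degree of $\p$ is at most $\delta(n,d)$.
\item[(ii)] The degree equals $\delta(n,d)$ if the weights and the entries of the full design matrix, apart from a possible column of ones, are algebraically independent over $\Q$.
\item[(iii)] There is an irreducible polynomial $P(\tau;X,v)$ with integer coefficients, depending only on $(n,d)$ and of degree $\delta(n,d)$ in $\tau$, which vanishes at the optimal value $\tau=|X'WX|$. If $\partial P/\partial\tau\neq0$ there, then
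\begin{equation}\label{weights}
p_i=\frac{v_i}{d\,\tau}\cdot\frac{\partial P/\partial v_i}{\partial P/\partial\tau},\qquad i=1,\ldots,n.
\end{equation}
If $P(\,\cdot\,;X,v)$ has $\delta(n,d)$ simple nonzero roots, as it does under the hypothesis of (ii), then the optimal value is the only root at which all the numbers (\ref{weights}) are positive.
\end{itemize}
\end{theorem}

\begin{example}
Table~\ref{tab} is computed from (\ref{delta}) and the values of $\phi$ in Sturmfels and Uhler (2010, Section~2.2). The entry $\delta(4,3)=4$ is the degree of the quartic of Tong, Volkmer and Yang. For six parameters and eight support points,
$$\delta(8,6)=1696-8\cdot212+28\cdot9=252,$$
whereas the general upper bound is $\phi(6,8)=1696$.
\end{example}

\begin{table}[ht]
\caption{The degrees $\delta(d+r,d)$}\label{tab}
\begin{center}
\begin{tabular}{c|rrrrrrrr}\hline
$r$ & 0&1&2&3&4&5&6&7\\ \hline
$d=3$&1&4&2&1&&&&\\
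$d=4$&1&11&15&17&9&3&1&\\
$d=5$&1&26&69&140&161&127&86&44\\
$d=6$&1&57&252&812&1561&2108&2358&2188\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
The polynomial $P$ results from eliminating $q$ from (\ref{system}) and $f(q)=d^d\tau$. We determine its degree but give no closed form for its coefficients. For special design matrices, such as two-level factorials, we claim only the upper bound, except in the cases covered by Theorem~\ref{thm:dual}.
\end{remark}

\section{Case with Few Extra Support Points}
\label{sec:few}

Let $r=n-d\ge1$. Choose an $n\times r$ matrix $Z$ of rank $r$, with rows $\z_i'$, such that $Z'X=0$ (a Gale dual of $X$). Suppose that all $p_i$ are positive, and put $Q={\rm Diag}\{q_i\}$ and $\Gamma=4(Z'Q^{-1}Z)^{-1}$. The column spaces of $Q^{1/2}X$ and $Q^{-1/2}Z$ are orthogonal complements. Their projections add up to the identity, so
$$q_i\,\x_i'M^{-1}\x_i+\frac{\z_i'\Gamma\z_i}{4q_i}=1 .$$
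Hence $\x_i'M^{-1}\x_i=v_i$ is equivalent to $4dp_i(1-dp_i)=v_i\z_i'\Gamma\z_i$. In that case the numbers $1-dp_i$ are nonnegative with sum $r$, so fewer than $2r$ of them exceed $1/2$. Solving the quadratics and substituting into the definition of $\Gamma$ gives the next theorem.

\begin{theorem}\label{thm:sqrt}
Let $X$ be any $n\times d$ matrix of rank $d<n$. Positive numbers $p_1,\ldots,p_n$ form a D-optimal allocation if and only if
$$p_i=\frac{1+\varepsilon_i\sqrt{1-v_i\z_i'\Gamma\z_i}}{2d},\qquad i=1,\ldots,n,$$
for signs $\varepsilon_i=\pm1$ and a positive definite $r\times r$ matrix $\Gamma$ satisfying
\begin{equation}\label{gamma}
\sum_{i=1}^n\frac{v_i\z_i\z_i'}{1+\varepsilon_i\sqrt{1-v_i\z_i'\Gamma\z_i}}=2\Gamma^{-1}.
\end{equation}
At most $2r-1$ negative signs are needed.
\end{theorem}

For $r=1$ the matrix $\Gamma$ is a scalar $\mu$, and (\ref{gamma}) reduces to $\sum\varepsilon_i\sqrt{1-\mu v_iz_i^2}=n-2$. This is the equation in the second approach of Tong, Volkmer and Yang. In general there are $r(r+1)/2$ unknowns, however many parameters the model has. The degree can likewise be expressed through quadrics in at most $r$ variables. Put $\psi(0,n)=1$ and
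\begin{equation}\label{psi}
\psi(c,n)=\sum_{j=1}^{n}2^{n-j}\binom{n-1}{j-1}\phi(c,j),\qquad c\ge1 .
\end{equation}

\begin{theorem}\label{thm:dual}
For $0\le r<n$,
\begin{equation}\label{dual}
\delta(n,n-r)=\sum_{j=0}^r(-1)^j\binom nj\psi(r-j,n).
\end{equation}
Moreover, let $\p$ be a reduced D-optimal allocation with $n\le d+2$ support points, any $d$ of which are linearly independent. If the weights are algebraically independent over the field generated by the entries of the full design matrix, then $\p$ has degree exactly $\delta(n,d)$.
\end{theorem}

\begin{example}
The nonzero values of $\phi(1,j)$ and $\phi(2,j)$ all equal $1$. So $\psi(1,n)=2^{n-1}$ and $\psi(2,n)=2^{n-4}(n^2+n+6)$. Formula~(\ref{dual}) returns the known value $\delta(n,n-1)=2^{n-1}-n$, and then gives
$$\delta(n,n-2)=2^{n-4}(n-1)(n-6)+\binom n2 .$$
For $n=5,6,7,8$ this is $2,15,69,252$, in agreement with Table~\ref{tab}. For fixed $r\geq1$ and $N=r(r+1)/2$, the term $\psi(r,n)$ dominates (\ref{dual}). Since $\phi(r,N)=1$,
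$$\delta(n,n-r)\sim\frac{2^{n-N}n^{N-1}}{(N-1)!}\qquad(n\to\infty).$$
\end{example}

\section{From Generic Weights to Link Functions}
\label{sec:link}

In an experiment the weights are determined by the design points and $\boldsymbol\beta$. One might hope that this dependence lowers the degree. For main-effects models with the usual links, it almost never does.

\begin{theorem}\label{thm:link}
Consider the model $\eta=\beta_0+\beta_1x_1+\cdots+\beta_kx_k$ with fixed coefficients, $(\beta_1,\ldots,\beta_k)\ne0$ and $d=k+1$. Suppose that $\nu$ is positive and real analytic on $\mathbb R$, and is not an algebraic function.
\begin{itemize}
\item[(i)] Fix a number $n_0\ge d$. For Lebesgue-almost every choice of $n_0$ design points in $\mathbb R^k$, a reduced D-optimal allocation with $n$ support points has degree exactly $\delta(n,d)$.
\item[(ii)] For each $n$ with $d\le n<d(d+1)/2$, there is a nonempty open set of configurations of $n$ points whose D-optimal allocation is unique, is reduced, and uses all $n$ points.
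\end{itemize}
\end{theorem}

The theorem covers binary responses with logit or probit link and Poisson responses with log link. In each case $\nu(\eta)$ decays faster than any power as $\eta\to-\infty$, which no nonzero algebraic function does.

\section{Applications of the Degree Formula}
\label{sec:app}

\subsection{Designs with several responses}

When several responses are observed at each design point, the information at point $i$ has the form $w_iX_i'X_i$ for a matrix $X_i$ of size $\rho_i\times d$. The optimality equations on the support are again (\ref{system}). Write $\rho(A)=\sum_{i\in A}\rho_i$.

\begin{theorem}\label{thm:ranks}
Let $d,\rho_1,\ldots,\rho_n$ be positive integers and $f=|\sum_{i=1}^nq_iX_i'X_i|$. For generic $X_1,\ldots,X_n$ and $v$, the number of complex solutions of (\ref{system}) is
$$\sum_{A\subseteq\{1,\ldots,n\},\ \rho(A)<d}(-1)^{|A|}\,\phi(d-\rho(A),n).$$
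\end{theorem}

\subsection{Characteristic numbers of quadrics}

Formula~(\ref{delta}) can also be read backwards.

\begin{theorem}\label{thm:quadrics}
For all $c,n\ge1$,
\begin{equation}\label{hstar}
\phi(c,n)=\sum_{d=1}^n\delta(n,d)\binom{c-d+n-1}{n-1},\qquad \delta(n,d)\ge0 .
\end{equation}
Thus $\phi(c,n)$ is a polynomial in $c$. This polynomial satisfies $\phi(-c,n)=(-1)^{n-1}\psi(c,n)$ for every integer $c\ge0$.
\end{theorem}

Polynomiality was conjectured by Sturmfels and Uhler (2010) and first proved by Manivel et al.\ (2020). Formula~(\ref{hstar}) adds that the coefficients in this binomial basis are nonnegative and identifies what they count. The values $\phi(0,n)$ and $\phi(-1,n)$ were found by Ga{\l}\c{a}zka (2022), and the last statement extends them to all negative integers.

\appendix
\section{Appendix}

\subsection{Preliminaries for counting solutions}

We turn the count into a sum of Euler characteristics and evaluate these by torus localization. All varieties are complex. We write $\chi$ for the topological Euler characteristic and $[h^j]F$ for the coefficient of $h^j$ in $F$.

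Dimca and Papadima (2003, Theorem~1) prove the following. For a nonconstant homogeneous polynomial $f$ in $n$ variables, the gradient map from $\mathbb P^{n-1}\setminus\{f=0\}$ to $\mathbb P^{n-1}$ has degree $(-1)^{n-1}\chi(\mathbb P^{n-1}\setminus(\{f=0\}\cup H))$, where $H$ is a generic hyperplane. Since $\nabla f/f$ is homogeneous of degree $-1$, this degree is the number of solutions of (\ref{system}) for generic $v$. For $S\subseteq\{1,\ldots,n\}$, put
$$e(S)=\chi\Big\{[q]\in\mathbb P^{n-1}:\ q_i\ne0\Leftrightarrow i\in S,\ \ f(q)\ne0,\ \ \sum v_iq_i\ne0\Big\}.$$
Additivity of $\chi$ gives, for generic $v$,
\begin{equation}\label{DP}
\#\{\mbox{solutions of (\ref{system})}\}=(-1)^{n-1}\sum_Se(S).
\end{equation}
This is trivially true also when $f\equiv0$. To sum over $S$ we use the identity
\begin{equation}\label{sumS}
\sum_{S\supseteq A}[h^{|S|-1}]\,(1+h)^{|A|-1}F(h)=[h^{n-1}]\,(1+h)^{n-1}F(h).
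\end{equation}
It holds for every power series $F$, because $\sum_{S\supseteq A}h^{n-|S|}=(1+h)^{n-|A|}$.

Let $Y$ be a smooth projective variety with a simple normal crossing divisor $\partial$. The divisor stratifies $Y$, and $Y\setminus\partial$ counts as a stratum. Let $E$ be a vector bundle on $Y$, and let $s$ be a section of ${\rm Sym}^2E$, that is, a family of quadratic forms on $E^*$. We call $s$ {\it transversal} if, in local trivializations, its restriction to each stratum is transverse to each locus of symmetric matrices of fixed rank. Equivalently, at every point, the derivatives of $s$ along the stratum restrict to all quadratic forms on $\ker s$. A nondegenerate direct summand does not affect this property.

The next lemma is a version of the universality of Chern--Schwartz--MacPherson classes of degeneracy loci (Parusi\'nski and Pragacz, 1995; Ohmoto, 2006). We include a proof of the form we need.

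\begin{lemma}\label{lem:universal}
For each $d$ there is a symmetric power series $U_d$ in $d$ variables with the following property. If $E$ has rank $d$, $s$ is transversal, and $H$ is a generic member of a base-point-free linear system on $Y$, then
$$\chi\{y\in Y\setminus(\partial\cup H): s(y)\mbox{ is nondegenerate}\}=\int_Y\frac{c(T_Y(-\log\partial))\,U_d(E)}{1+[H]},$$
where $U_d(E)$ is $U_d$ evaluated at the Chern roots of $E$.
\end{lemma}

\begin{proof}
Let ${\rm GL}_d$ act by congruence on the space $\mathbb S$ of symmetric matrices. Its orbits are the loci of fixed rank. Functorial resolution (Koll\'ar, 2007, Chapter~3) gives a smooth ${\rm GL}_d$-variety $\mathbb B$ and an equivariant projective birational morphism $\pi:\mathbb B\to\mathbb S$ with two properties. It is an isomorphism over the nonsingular matrices, and the preimage $D$ of the singular matrices is a simple normal crossing divisor. Using equivariant Chern classes, define
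$$U_d=\pi_*c(T_{\mathbb B}(-\log D))\,/\,c(T_{\mathbb S}).$$
This lies in the completed equivariant cohomology of $\mathbb S$, which is the ring of symmetric power series in $d$ variables.

The transition functions of $E$ define a bundle $\mathbb B_E\to Y$ with fibre $\mathbb B$, and a map $\pi$ from it to the total space of ${\rm Sym}^2E$. Let $\widetilde Y\subseteq\mathbb B_E$ be the zero locus of the section $s-\pi$ of the pullback of ${\rm Sym}^2E$. Each stratum of $(\mathbb B,D)$ is invariant, since ${\rm GL}_d$ is connected. So the image of the differential of $\pi$ along a stratum contains the tangent space of the orbit. As $s$ is transversal, $s-\pi$ is transverse to zero on every stratum of $\partial+D$.

Thus $\widetilde Y$ is smooth and complete, and $\partial+D$ cuts a simple normal crossing divisor on it. By Bertini's theorem, so does $\partial+D+H$. The complement of this divisor is isomorphic to the set in the lemma. By the logarithmic Gauss--Bonnet formula, its Euler characteristic is the integral of the Chern class of the logarithmic tangent bundle. The normal bundle and residue sequences show that this class is
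$$\frac{c(T_Y(-\log\partial))}{1+[H]}\cdot\frac{c(T_{\mathbb B_E/Y}(-\log D))}{c({\rm Sym}^2E)} .$$
Push-forward by $\pi$ commutes with forming associated bundles and with the transverse pullback by $s$. Hence the second factor pushes forward to $U_d(E)$ on $Y$, and the projection formula finishes the proof.
\end{proof}

We apply the lemma as follows. Let $m=|S|\ge1$, and substitute $q_i=t_i^2$ for $i\in S$. This is a covering of degree $2^{m-1}$ of the torus $T=(\C^*)^S/\C^*$ by itself. Let $Y$ be a smooth projective toric compactification of $T$ that maps to $\mathbb P^{m-1}$. Let $\partial=Y\setminus T$, and let $\alpha$ be the pullback of the hyperplane class. Then $T_Y(-\log\partial)$ is trivial. The divisors $\sum_{i\in S}v_it_i^2=0$ form a base-point-free system of class $2\alpha$. Put $u_l(a_1,\ldots,a_l)=U_l(a_1/2,\ldots,a_l/2)$. If $E$ has rank $l$, and a transversal section of ${\rm Sym}^2E$ degenerates on $T$ exactly where $f$ vanishes, then
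\begin{equation}\label{eS}
e(S)=2^{1-m}\int_Y\frac{U_l(E)}{1+2\alpha}=\int_Y\frac{u_l(E)}{1+\alpha}.
\end{equation}
Only the following values of $u_l$ will be needed.

\begin{lemma}\label{lem:calibrate}
Let $1\le c\le l$. Setting $c$ arguments of $u_l$ equal to $h$ and the others equal to $0$ gives
$$\gamma_c(h):=\sum_{j\ge1}\phi(c,j)\frac{(-h)^{j-1}}{(1+h)^j},$$
which does not depend on $l$. For all $n\ge1$,
\begin{equation}\label{calib}
[h^{n-1}]\,(1+h)^{n-1}\gamma_c(h)=(-1)^{n-1}\phi(c,n).
\end{equation}
\end{lemma}

\begin{proof}
Equation~(\ref{calib}) holds because $[h^{n-j}](1+h)^{n-j-1}$ is $1$ for $j=n$ and $0$ otherwise. Let $F(h)$ be the stated specialization of $u_l$. Take $f=|\sum q_iB_i|$ with generic symmetric $c\times c$ matrices $B_i$. For each $S$, take
$$Y=\mathbb P^{m-1},\qquad E=\mathcal O(1)^{\oplus c}\oplus\mathcal O^{\oplus(l-c)},\qquad s=\Big(\sum_{i\in S}t_i^2B_i\Big)\oplus I .$$
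On every stratum, $\sum t_i^2B_i$ is a submersion as a function of $(t,B)$. By parametric transversality, $s$ is transversal for generic $B$. So (\ref{eS}) gives $e(S)=[h^{m-1}]F(h)/(1+h)$. By (\ref{DP}), and (\ref{sumS}) with $A=\emptyset$, the series $F$ satisfies (\ref{calib}) for all $n$. These equations determine the coefficients of a series one after another, so $F=\gamma_c$.
\end{proof}

The last preliminary is combinatorial. Take variables $a_i$, $i\in S$. For an ordering $\sigma=(\sigma_1,\ldots,\sigma_m)$ of $S$, a subset $A\subseteq S$ and any $b\in S$, put
\begin{align*}
\omega_\sigma&=\frac1{(1+a_{\sigma_1})\prod_{j=1}^{m-1}(a_{\sigma_j}-a_{\sigma_{j+1}})},\\
R(A,b)&=\frac{(-1)^{|A|}(1+a_b)^{|A|-1}}{\prod_{i\in A}(1+a_i)\prod_{j\in S,\,j\ne b}(a_b-a_j)} .
\end{align*}

\begin{lemma}\label{lem:orderings}
(a) Let $b\notin A$. The sum of $\omega_\sigma$ over the orderings in which $A$ is the set of elements preceding $b$ equals $R(A,b)$. Also $R(A\cup\{b\},b)=-R(A,b)$.

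(b) For any power series $F(h;a)$, the sum $\sum_{b\in S}F(a_b;a)R(A,b)$ is a power series with constant term $(-1)^{|A|}[h^{m-1}](1+h)^{|A|-1}F(h;0)$.
\end{lemma}

\begin{proof}
For any index set $J$, summing over its orderings $(i_1,\ldots,i_l)$ gives
$$\sum\frac1{(y-a_{i_1})(a_{i_1}-a_{i_2})\cdots(a_{i_l}-z)}=\frac1{y-z}\prod_{i\in J}\frac{y-z}{(y-a_i)(a_i-z)} .$$
This follows by induction on $|J|$. Inserting a new entry $a$ between consecutive entries $y_0,z_0$ multiplies a term by $1/(a-z_0)-1/(a-y_0)$. The sum of these factors over all gaps telescopes to $(y-z)/((y-a)(a-z))$.

For the elements before $b$, take $y=-1$ and $z=a_b$, and change the sign. They contribute
$$\frac{(1+a_b)^{|A|-1}}{\prod_{i\in A}(1+a_i)(a_i-a_b)}.$$
For the elements $j$ after $b$, take $y=a_b$, multiply by $-z$ and let $z\to\infty$. They contribute $\prod_j(a_b-a_j)^{-1}$. The product of the two contributions is $R(A,b)$. The second claim of (a) is immediate from the definition.

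For (b), recall that $\sum_ba_b^l/\prod_{j\ne b}(a_b-a_j)$ is the complete homogeneous symmetric polynomial of degree $l-m+1$, and is zero for $l<m-1$. Apply this term by term to $F(h;a)(1+h)^{|A|-1}/\prod_{i\in A}(1+a_i)$, expanded in powers of $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ranks} and Lemma~\ref{lem:count}}
\label{app:count}

When all $\rho_i=1$, the bundle below is a tautological bundle in the sense of Berget, Eur, Spink and Tseng (2023). The alternating sum we obtain parallels Klyachko's (1985) formula for a generic torus orbit in a Grassmannian. Fix $S$ with $\rho(S)\ge d$.

\medskip
{\it Step 1: the bundle.} Let $Y$ be the permutohedral compactification of $T$. It has one affine chart for each ordering $\sigma$ of $S$, with coordinates $t_{\sigma_{j+1}}/t_{\sigma_j}$, $1\le j<m$. The origins of the charts are the torus-fixed points. Stack the matrices $t_iX_i$, $i\in S$, and let $V_t\subseteq\C^{\rho(S)}$ be the column space. By genericity, all $d\times d$ minors of the stacked matrix are nonzero.

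In the chart of $\sigma$, order the rows according to $\sigma$. The ratio of any minor to the minor of the first $d$ rows is a constant times a monomial in the coordinates, with nonnegative exponents. So $t\mapsto V_t$ extends to a morphism from $Y$ to the Grassmannian, which gives a subbundle $V$ of $Y\times\C^{\rho(S)}$. Let $E=V^*$, and let $s$ be the restriction to $V$ of the standard sum of squares. On $T$ it has matrix $\sum t_i^2X_i'X_i$, so it degenerates exactly where $f=0$.

\medskip
{\it Step 2: transversality.} A stratum is obtained by setting some coordinates of a chart equal to zero and keeping the others nonzero. This cuts $\sigma$ into consecutive blocks. Let $J$ be the block containing the $d$th row, let $A$ be the union of the earlier blocks, and put $c=d-\rho(A)\ge1$. Change the basis of $\C^d$ so that the rows belonging to $A$ form the matrix $(I,0)$. Let $\widetilde X_i$ consist of the last $c$ columns of $X_i$.

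Divide each of the first $\rho(A)$ columns by the $t_i$ of the corresponding row. Divide the last $c$ columns by $t_b$, for some $b\in J$. Passing to the limit shows that, on the stratum,
\begin{equation}\label{stratum}
s=I\oplus\sum_{i\in J}(t_i/t_b)^2\widetilde X_i'\widetilde X_i .
\end{equation}
The second summand is $\widetilde X'\Lambda\widetilde X$, where $\Lambda$ is diagonal and invertible and the stacked matrix $\widetilde X$ has rank $c$. Its derivative in $\widetilde X$ is $\Delta\mapsto\Delta'\Lambda\widetilde X+\widetilde X'\Lambda\Delta$, which maps onto the symmetric matrices. When the rows belonging to $A$ are fixed, $\widetilde X$ varies freely. So parametric transversality shows that (\ref{stratum}) is transverse to all rank loci for generic data. There are finitely many sets $S$ and strata, so (\ref{eS}) applies to all $S$ at once.

\medskip
{\it Step 3: localization.} The bundle $E$ is equivariant for $(\C^*)^S$. Let $a_i$ be the weight of the coordinate $t_i$. At the fixed point $\sigma$, the tangent weights are $a_{\sigma_j}-a_{\sigma_{j+1}}$, and $\alpha$ restricts to $a_{\sigma_1}$. The fibre of $V$ there is the coordinate subspace of the first $d$ rows.

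For $\rho(A)<d$ and any $b\in S$, let $u(A,b)$ be $u_d$ evaluated at $\rho_i$ copies of $a_i$ for each $i\in A$, together with $d-\rho(A)$ further copies of $a_b$. Then $u_d(E)$ restricts at $\sigma$ to $u(A,b)$, where $b$ owns the $d$th row and $A$ is the set preceding $b$. By the localization formula (Atiyah and Bott, 1984) and Lemma~\ref{lem:orderings}(a), the integral (\ref{eS}) is the constant term of
$$\sum_{\substack{A,\ b\notin A\\ \rho(A)<d\le\rho(A)+\rho_b}}u(A,b)R(A,b)
=\sum_{\substack{A\subseteq S\\ \rho(A)<d}}\ \sum_{b\in S}u(A,b)R(A,b).$$
To see this equality, group the additional terms on the right in pairs $(A,b)$ and $(A\cup\{b\},b)$, with $b\notin A$ and $\rho(A)+\rho_b<d$. The two terms of a pair have the same $u$ and opposite $R$.

Lemmas~\ref{lem:orderings}(b) and~\ref{lem:calibrate} now give
\begin{equation}\label{eSformula}
e(S)=\sum_{A\subseteq S,\ \rho(A)<d}(-1)^{|A|}\,[h^{|S|-1}]\,(1+h)^{|A|-1}\gamma_{d-\rho(A)}(h).
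\end{equation}
This also holds when $\rho(S)<d$. In that case $f$ vanishes on $T$, so $e(S)=0$, and all terms of the double sum cancel in pairs. For $S=\emptyset$ both sides are zero.

\medskip
{\it Step 4: summation.} Sum (\ref{eSformula}) over $S$, and use (\ref{sumS}) and then (\ref{calib}). The result is
$$\sum_Se(S)=(-1)^{n-1}\sum_{\rho(A)<d}(-1)^{|A|}\phi(d-\rho(A),n).$$
By (\ref{DP}), this proves Theorem~\ref{thm:ranks}. Taking all $\rho_i=1$ proves Lemma~\ref{lem:count}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $\delta=\delta(n,d)$. The Jacobian of $q\mapsto\nabla\log f$ has entries $-(\x_i'M^{-1}\x_j)^2$. At the optimum it is minus the Gram matrix of the linearly independent matrices $M^{-1/2}\x_i\x_i'M^{-1/2}$. So the optimal $q$ is a nonsingular solution of (\ref{system}).

(i) A nonsingular solution is algebraic over $K$, and $K(q)=K(\p)$. Distinct $K$-embeddings of $K(q)$ into $\C$ give distinct nonsingular solutions of (\ref{system}). By the implicit function theorem, they all persist under a small perturbation of $(X,v)$ to generic complex data. By Lemma~\ref{lem:count} there are at most $\delta$ of them.

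(ii) Regard $X$ and $q$ for the moment as indeterminates, and put $v=\nabla\log f$. The map $(X,q)\mapsto(X,v)$ has irreducible domain. It is dominant, because its Jacobian is somewhere nonsingular, and its generic fibre has $\delta$ points. Hence
\begin{equation}\label{fielddegree}
[\Q(X,q):\Q(X,v)]=[\C(X,q):\C(X,v)]=\delta .
\end{equation}
If the numerical values of $(X,v)$ are algebraically independent, so are those of $(X,q)$, by comparing transcendence degrees. Then (\ref{fielddegree}) holds for the numerical values. The unused rows and weights only adjoin further independent transcendentals, which does not change the degree.

If there is a column of ones, replace each $(\x_i,v_i)$ by $(\theta_i\x_i,\theta_i^2v_i)$, with real $\theta_i$ algebraically independent over $K$. This leaves $\p$ unchanged. The new data are algebraically independent and generate $K(\theta)$. Therefore $[K(\p):K]=[K(\theta)(\p):K(\theta)]=\delta$.

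(iii) Return to indeterminates and put $\tau=f(q)/d^d$. The derivations $\partial/\partial v_i$ of $\Q(X,v)$ extend uniquely to $\Q(X,q)$. Differentiating $\sum_jv_jq_j=d$ gives
$$\frac1\tau\frac{\partial\tau}{\partial v_i}=\sum_jv_j\frac{\partial q_j}{\partial v_i}=-q_i .$$
Let $P$ be the minimal polynomial of $\tau$ over $\Q(X,v)$, scaled to be irreducible in $\mathbb Z[\tau,X,v]$. Differentiating $P=0$ gives
\begin{equation}\label{envelope}
\tau q_i\,\frac{\partial P}{\partial\tau}=\frac{\partial P}{\partial v_i}.
\end{equation}
So $\tau$ generates $\Q(X,q)$ over $\Q(X,v)$, and $P$ has degree $\delta$ in $\tau$. Both $P=0$ and (\ref{envelope}) are identities in $\Q[X,q,1/f]$. They therefore hold at every solution of (\ref{system}), for any data. Since $p_i=v_iq_i/d$, we obtain (\ref{weights}).

Suppose that $P$ has $\delta$ simple nonzero roots at the given data. At nearby generic data, the $\delta$ solutions have distinct values of $\tau$ by (\ref{envelope}), so every root comes from a solution. By continuity, every root at the given data yields through (\ref{envelope}) a solution with $f=d^d\tau$. A positive solution is optimal on the support by the equivalence theorem, so its $\tau$ is the optimal value.

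Finally, for algebraically independent data, $P$ is a constant multiple of the minimal polynomial of the nonzero number $\tau$. So it has $\delta$ simple nonzero roots. Rescaling rows as in (ii) carries solutions to solutions and preserves $\tau$. It thus multiplies $P$ by a nonzero constant, and the same conclusion holds with a column of ones.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dual}}

Let $X$ be generic, with $d=n-r$. We compute $e(S)$ in a second way. For $m<d$ it is zero. For $m=d$ the polynomial $f$ restricts to a monomial, so $e(S)$ is the Euler characteristic of a torus minus a generic hyperplane, which is $(-1)^{d-1}$.

Let $m>d$. The sum of squares is nondegenerate on $V_t$ if and only if it is nondegenerate on $V_t^\perp$. The latter is the column space of ${\rm Diag}\{t_i^{-1}\}Z_S$, where $Z_S$ is a Gale dual of the rows in $S$. The column space of $Z_S$ is generic. So Steps 1 and 2 of Appendix~\ref{app:count} apply to $V_t^\perp$, with $t$ inverted and the orderings reversed. The resulting bundle has rank $m-d$, and its weights at $\sigma$ are $-a_{\sigma_{d+1}},\ldots,-a_{\sigma_m}$.

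For $C\subseteq S$ with $|C|>d$ and $b\in S$, let $u^*(C,b)$ be $u_{m-d}$ evaluated at $-a_i$ for $i\in S\setminus C$, together with $|C|-d$ copies of $-a_b$. Group the orderings by $b=\sigma_{d+1}$ and $C=\{\sigma_1,\ldots,\sigma_{d+1}\}$. By Lemma~\ref{lem:orderings}(a), $e(S)$ is the constant term of
$$-\sum_{|C|=d+1}\ \sum_{b\in C}u^*(C,b)R(C,b)=-\sum_{|C|>d}\ \sum_{b\in S}u^*(C,b)R(C,b).$$
As before, the additional terms cancel in pairs $(C,b)$ and $(C\cup\{b\},b)$ with $b\notin C$. Hence
$$e(S)=\sum_{C\subseteq S,\ |C|>d}(-1)^{|C|-1}[h^{m-1}](1+h)^{|C|-1}\gamma_{|C|-d}(-h).$$
Next,
$$[h^{n-j}]\frac{(1+h)^{n-1}}{(1-h)^{j}}=\sum_{l}\binom{n-1}{l}\binom{l}{j-1}=2^{n-j}\binom{n-1}{j-1},$$
so $[h^{n-1}](1+h)^{n-1}\gamma_c(-h)=\psi(c,n)$. By (\ref{DP}) and (\ref{sumS}), the number of solutions is
$$(-1)^{n-d}\binom nd+\sum_{C\subseteq\{1,\ldots,n\},\ |C|>d}(-1)^{n-|C|}\psi(|C|-d,n).$$
Comparing with Lemma~\ref{lem:count} gives (\ref{dual}).

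Now let $r\le2$, and assume only that all $d\times d$ minors of $X$ are nonzero. Then all maximal minors of each $Z_S$ are nonzero. The only other use of genericity above was transversality. The analogue of (\ref{stratum}) is
$$I\oplus\sum_{i\in J}(t_b/t_i)^2\,\tilde\z_i\tilde\z_i',$$
where $\tilde\z_i\in\C^c$, $c\le2$, $|J|\ge c$, and any $c$ of these vectors are independent. If $|J|=c$, this form is always nondegenerate. If $|J|>c$, the matrices $\tilde\z_i\tilde\z_i'$ span all symmetric $c\times c$ matrices. Then the form is a submersion up to scaling, and the rank loci are invariant under scaling. In both cases it is transversal.

So for this fixed $X$ and generic $v$, system~(\ref{system}) has $\delta(n,d)$ solutions. The argument for (\ref{fielddegree}) now applies with $X$ held fixed and with $\Q$ replaced by the field generated by the entries of the full design matrix. This proves the last assertion.\hfill$\square$

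\subsection{Proof of Theorem~\ref{thm:link}}

Write $\x_i'=(1,y_i')$ with $y_i\in\mathbb R^k$.

(i) No nonzero real polynomial $G(y,w)$ vanishes identically on the graph $w=\nu(\eta(y))$. To see this, use $\eta$ as one of the affine coordinates of $y$, and fix the others so that $G$ remains nonzero. Identical vanishing would then make $\nu$ algebraic.

Apply this to one design point at a time. It follows that every nonzero polynomial in all the $y_i$ and $w_i$ becomes a nonzero real analytic function of the design points, and so vanishes only on a null set. There are countably many polynomials over $\Q$. Hence the hypothesis of Theorem~\ref{thm:main}(ii) holds almost everywhere.

(ii) If $X$ has rank $d$ and all the matrices $\x_i\x_i'$ are linearly independent, then $\log f$ is strictly concave. The optimum is then unique and depends continuously on the data. So the required property is open in the points and weights, and one example for each $n$ suffices.

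First take all $w_i=1$. For $n=d$, use the vertices of a simplex. Suppose that we have an example with $n<d(d+1)/2-1$ points, so that $k\ge2$. Its points lie on the ellipsoid $\{y:(1,y')M^{-1}(1,y')'=1\}$. This ellipsoid lies on no other quadric, so its matrices $\x\x'$ span a space of dimension $d(d+1)/2-1$. We can therefore add a point of the ellipsoid and keep linear independence. The unique optimum is then $(\p,0)$.

Move the new point slightly outside the ellipsoid. By continuity, the old points keep positive proportions. The new point also gets a positive proportion. Otherwise the optimum would still be $(\p,0)$, which now violates the equivalence theorem. This gives an example with $n+1$ points.

Finally, replace every $y_i$ by $\epsilon y_i$. This rescales columns of $X$, which does not affect the optimum for given weights. As $\epsilon\to0$, the model weights all tend to $\nu(\beta_0)>0$. So for small $\epsilon>0$ the configuration has the required property under the model.\hfill$\square$

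\subsection{Proof of Theorem~\ref{thm:quadrics}}

By Lemma~\ref{lem:count}, $\delta(n,d)\ge0$ for all $d$. Also $\delta(n,d)=0$ for $d>n$, since then $f\equiv0$. Definition~(\ref{delta}) therefore says that
$$\sum_{d=1}^n\delta(n,d)x^d=(1-x)^n\sum_{c\ge1}\phi(c,n)x^c .$$
Dividing by $(1-x)^n$ gives (\ref{hstar}). The upper arguments of its binomial coefficients are nonnegative for $c\ge1$, so these may be read as polynomials in $c$. Replacing $c$ by $-c$ and putting $r=n-d$, we get
$$(-1)^{n-1}\phi(-c,n)=\sum_{r=0}^{n-1}\delta(n,n-r)\binom{c-r+n-1}{n-1}.$$
Inverting (\ref{dual}) in the same way shows that the right side equals $\psi(c,n)$ for $c=0,\ldots,n-1$. In particular $\phi(0,j)=(-1)^{j-1}$ for every $j$. So the right side of (\ref{psi}), a polynomial in $c$ of degree at most $n-1$, takes the value $1=\psi(0,n)$ at $c=0$. Thus it agrees with $(-1)^{n-1}\phi(-c,n)$ at $n$ points, and the two polynomials are equal.\hfill$\square$

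\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Am\'endola, C., Coons, J.~I., Grosdos, A. and R\"ottger, F. (2026). Algebraic statistics of H\"usler--Reiss graphical models in multivariate extremes. arXiv:2603.02191.
\item Atiyah, M.~F. and Bott, R. (1984). The moment map and equivariant cohomology. {\it Topology} 23, 1--28.
\item Berget, A., Eur, C., Spink, H. and Tseng, D. (2023). Tautological classes of matroids. {\it Invent. Math.} 233, 951--1039.
\item Boege, T., Coons, J.~I., Eur, C., Maraj, A. and R\"ottger, F. (2020). Reciprocal maximum likelihood degrees of Brownian motion tree models. arXiv:2009.11849.
\item Cox, S., Misra, P. and Semnani, P. (2024). Homaloidal polynomials and Gaussian models of maximum likelihood degree one. arXiv:2402.06090.
\item Dimca, A. and Papadima, S. (2003). Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements. {\it Ann. of Math.} 158, 473--507.
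\item Ga{\l}\c{a}zka, M. (2022). Initial values of ML-degree polynomials. arXiv:2212.12588.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. {\it Canad. J. Math.} 12, 363--366.
\item Klyachko, A.~A. (1985). Orbits of a maximal torus on a flag space. {\it Funct. Anal. Appl.} 19, 65--66.
\item Koll\'ar, J. (2007). {\it Lectures on Resolution of Singularities}. Princeton University Press.
\item Manivel, L., Micha{\l}ek, M., Monin, L., Seynnaeve, T. and Vodi\v cka, M. (2020). Complete quadrics: Schubert calculus for Gaussian models and semidefinite programming. arXiv:2011.08791.
\item McCullagh, P. and Nelder, J.~A. (1989). {\it Generalized Linear Models}, 2nd edition. Chapman and Hall.
\item Ohmoto, T. (2006). Equivariant Chern classes of singular algebraic varieties with group actions. {\it Math. Proc. Cambridge Philos. Soc.} 140, 115--134.
\item Parusi\'nski, A. and Pragacz, P. (1995). Chern--Schwartz--MacPherson classes and the Euler characteristic of degeneracy loci and special divisors. {\it J. Amer. Math. Soc.} 8, 793--817.
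\item Sturmfels, B. and Uhler, C. (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. {\it Ann. Inst. Statist. Math.} 62, 603--638.
\item Tong, L., Volkmer, H.~W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. {\it Electron. J. Stat.} 8, 1322--1344. arXiv:1306.5289.
\end{list}

\end{document}
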